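\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}

\title{A Counting Proof of Convergence for Subgroup Rank-1 Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgroup rank-1 lattices are $n$-point quadrature rules whose feature maps can
be evaluated by short FFTs. Their generating vector is $(1,t,\dots,t^{d-1})$,
where $t$ has a fixed order $m$ modulo $n$. For prime $m\ge d+1$, Lyu bounded
their squared worst-case error in the Korobov space by
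$O(n^{-(\alpha-1)/(m-1)})$, and later by $O(n^{-\alpha/(m-1)}(\log n)^{d-1})$.
Both proofs evaluate a cyclotomic resultant over $\mathbb C$ and over
$\mathbb F_n$. We replace this by a count. A nonzero aliasing frequency $\bh$
labels the $n$ nodes by distinct words of $m-1$ integers, each smaller than
$\|\bh\|_1$ in absolute value, so $\bh$ cannot be short. Summing along
coordinate lines then gives $O(n^{-\alpha/(m-1)})$. This bound has no
logarithmic factor, implies both earlier bounds with their stated constants,
and does not require $n$ to be prime.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Kernel approximation and linearized attention both call for integrating a
function of many variables from its values on a fixed point set. When the
dimension $d$ and the number of points $n$ are large, the point set has to be
cheap to apply as well as accurate. \citet{lyu2026a} studied for this purpose
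the rank-1 lattice rule $Q_n$ with generating vector
$\bz(t)=(1,t,\dots,t^{d-1})$, where $t$ has a small order $m$ modulo a prime
$n$, and showed that its elementwise feature maps cost $O(n\log m)$ operations.

Accuracy is the subject of that paper's main convergence theorem
\citep[Theorem~17]{lyu2026a}. Let $m$ be prime, $2\le d\le m-1$ and
$\alpha>1$. The theorem states that, for all primes $n\ge(4d)^{m-1}$ with
$n\equiv1\pmod m$ and all $t$ of order $m$, the worst-case error in the Korobov
space of smoothness $\alpha$ obeys
\begin{equation}
\label{eq:old}
e^2(Q_n,\bz(t))\le
\frac{2d\,(4d)^{\alpha-1}}{\alpha-1}\,\bigl(1+2\zeta(\alpha)\bigr)^{d-1}\,
n^{-(\alpha-1)/(m-1)} .
\end{equation}

The main task is to show that a nonzero integer vector $\bh$ with
$\bh\cdot\bz(t)\equiv0\pmod n$ must be long. Our argument is modelled on long
division. If $10^m\equiv1\pmod n$, each fraction $l/n\in[0,1)$ is determined by
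one period of its decimal digits, and counting digit strings gives
$n\le10^m$. The digits are the integers $10y_k-y_{k+1}$, where $y_k$ is the
fractional part of $10^kl/n$. They are produced by the vector $\bh=(10,-1)$,
which aliases for $t=10$. We show that every nonzero aliasing vector produces
such a system of digits, and we count the strings.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A short elementary proof (Section~\ref{sec:rate}).}
We derive \eqref{eq:old} from one injection (Lemma~\ref{lem:count}) and one
sum along a line (Lemma~\ref{lem:line}). The injection uses no resultant,
determinant or field norm, and no factorization over $\mathbb C$ or
$\mathbb F_n$. Table~\ref{tab:compare} sets it beside the earlier proofs.

\item \textbf{A stronger bound at no extra cost (Sections~\ref{sec:rate}
and~\ref{sec:consequences}).}
The same two lemmas give $e^2=O(n^{-\alpha/(m-1)})$. This removes the factor
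$(\log n)^{d-1}$ from the uniform bound of \citet{lyu2026b}. It also yields the
averaging theorem of \citet{lyu2026a} without prime ideals.
\end{enumerate}

\begin{table}[t]
\centering
\small
\caption{Ingredients of the three proofs. Each also uses the aliasing identity
\eqref{eq:alias} and the irreducibility of $\Phi_m=1+x+\dots+x^{m-1}$ over
$\Q$.}
\label{tab:compare}
\begin{tabular}{@{}lp{4.3cm}p{3.6cm}l@{}}
\toprule
Proof & Excluding short frequencies & Summing the others & Order of $e^2$\\
\midrule
\citet{lyu2026a} & splitting of $\Phi_m$ over $\mathbb F_n$; Sylvester
resultant; its product formula over $\mathbb C$ and $\mathbb F_n$
& tail bound beyond a rounded cutoff & $n^{-\frac{\alpha-1}{m-1}}$\\[3pt]
\citet{lyu2026b} & the same & Zaremba figure of merit; dyadic boxes
& $n^{-\frac{\alpha}{m-1}}(\log n)^{d-1}$\\[3pt]
This paper & counting words & spacing on a line & $n^{-\frac{\alpha}{m-1}}$\\
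\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope and relation to earlier work.}
We treat the error bound that holds for every admissible modulus and
generator. The exponent $\alpha/(m-1)$ is due to \citet{lyu2026b}, and the lower
bounds in Section~\ref{sec:sharp} use Lyu's examples. Our count gives a lower
bound on $\|\bh\|_1$ about half as large as the resultant gives, which is
enough to recover all the constants quoted here. It does not give the
divisibility information on which the results of \citet{lyu2026b} for most
primes depend.

\paragraph{Organization.}
After the literature (Section~\ref{sec:related}) and the notation
(Section~\ref{sec:prelim}), the whole proof appears in Section~\ref{sec:rate}.
Section~\ref{sec:consequences} deduces two further known bounds, and
Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}
\label{sec:related}

\paragraph{Error bounds for lattice rules.}
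The closest works are \citet{lyu2026a,lyu2026b}, which build on the subgroup
construction of \citet{lyu2020}. The first covers the aliasing frequencies
according to which coordinate is large, and then sums over all integer vectors
with that property. The second applies the classical estimate in terms of the
figure of merit \citep[Chapter~5]{niederreiter1992}, whose proof exploits the
separation of dual vectors within dyadic boxes. Lemma~\ref{lem:line} takes the
covering from the former and the idea of separation from the latter, using it
in one direction only.

\paragraph{Small multiplicative subgroups.}
Qualitative equidistribution of these point sets is known in number theory as
Myerson's lemma; see \citet[Lemma~6.2]{duke2015} and \citet{untrau2021}.
\citet{kowalski2025} prove Wasserstein rates for the associated exponential
sums. The scale $n^{1/\varphi(m)}$ also occurs in the work of
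\citet{robinson1993} on cosets of the $m$-th roots of unity that consist of
small residues.

\paragraph{Symbolic coding.}
Lifting a torus-valued sequence to $[0,1)$ and applying a polynomial in the
shift, so as to obtain bounded integers, is the standard construction of
symbolic covers in algebraic dynamics; see \citet[Section~6]{lind2009} or
\citet[Lemma~4.1]{lind2019}. We borrow this device, though no theorem about it.
Our step is to apply it to the differences of consecutive coordinates of a
lattice node, where it becomes an injection into words of length $m-1$.

\section{Preliminaries}
\label{sec:prelim}

We write $\{x\}\in[0,1)$ for the fractional part, taken coordinatewise for
vectors, and $\zeta$ for the Riemann zeta function. Coordinates are numbered
$0,\dots,d-1$, and $\alpha>1$ is real.

\subsection{The Korobov space and the aliasing identity}

For $\bh\in\Z^d$ put $\rho(\bh)=\prod_j\max(1,|h_j|)^\alpha$. The Korobov space
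consists of the continuous $\Z^d$-periodic functions with
$\|f\|^2=\sum_{\bh}\rho(\bh)|\hat f(\bh)|^2<\infty$. Given $\bz\in\Z^d$, the
rank-1 rule is $Q_n(f)=\frac1n\sum_{l=0}^{n-1}f(\{l\bz/n\})$, and its
worst-case error is $e(Q_n,\bz)=\sup_{\|f\|\le1}|Q_n(f)-\hat f(\mathbf 0)|$. The
aliasing frequencies form the dual lattice
$L=\{\bh\in\Z^d:\bh\cdot\bz\equiv0\pmod n\}$, and classically
\begin{equation}
\label{eq:alias}
e^2(Q_n,\bz)=\sum_{\bh\in L\setminus\{\mathbf 0\}}\rho(\bh)^{-1}.
\end{equation}
Indeed, the Fourier series of $f$ converges absolutely because
$\sum_{\bh}\rho(\bh)^{-1}<\infty$. Applying $Q_n$ termwise gives
$Q_n(f)=\sum_{\bh\in L}\hat f(\bh)$. Cauchy--Schwarz now gives
\eqref{eq:alias}, with equality attained when $\hat f$ is proportional to
$1/\rho$ on $L\setminus\{\mathbf 0\}$ and vanishes elsewhere.

\subsection{Subgroup rank-1 lattices}

\begin{definition}[Admissible pair]
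Let $m$ be prime. A pair of integers $(n,t)$ with $n\ge2$ is \emph{admissible}
if $t^m\equiv1\pmod n$ and $\gcd(t-1,n)=1$. Its generating vector is
$\bz(t)=(1,t,\dots,t^{d-1})$.
\end{definition}

For prime $n$, admissibility says exactly that $t$ has order $m$. We use one
textbook fact: for prime $m$, the polynomial $\Phi_m(x)=1+x+\dots+x^{m-1}$ is
irreducible over $\Q$. It follows from Eisenstein's criterion at $m$, applied
to $\Phi_m(x+1)=\sum_{i=1}^m\binom mi x^{i-1}$.

\section{Convergence rate by counting}
\label{sec:rate}

\subsection{Setting}

Let $m$ be prime, let $(n,t)$ be admissible, and let $L$ be the dual lattice of
$\bz(t)$. Except in Proposition~\ref{prop:sharp}(a), we assume
$2\le d\le m-1$.

\subsection{Elementary tools: words and lines}

\begin{lemma}[Counting the nodes]
\label{lem:count}
Every nonzero $\bh\in L$ satisfies $n<(2\|\bh\|_1)^{m-1}$.
\end{lemma}

\begin{proof}
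Let $P(x)=\sum_{j=0}^{d-1}h_jx^j$, so that $n\mid P(t)$. To each
$l\in\{0,\dots,n-1\}$ attach the sequences
\[
v_k=\Bigl\{\frac{lt^{k+1}}n\Bigr\}-\Bigl\{\frac{lt^k}n\Bigr\},
\qquad
c_k=\sum_{j=0}^{d-1}h_jv_{k+j}\qquad(k\ge0).
\]
Each $c_k$ is an integer, since $c_k\equiv l(t-1)t^kP(t)/n\pmod 1$, and
$|c_k|<\|\bh\|_1$, since every $|v_j|<1$. So the word $(c_0,\dots,c_{m-2})$
takes fewer than $(2\|\bh\|_1)^{m-1}$ values. It suffices to recover $l$ from
this word.

Any $m$ consecutive terms of $v$ telescope to $0$, because
$t^m\equiv1\pmod n$. Hence any $m$ consecutive terms of $c$ also sum to $0$,
and the word determines all of $c$. In terms of the shift $(Sv)_k=v_{k+1}$, we
have $P(S)v=c$ and $\Phi_m(S)v=0$. As $\Phi_m$ is irreducible and $P\ne0$ has
smaller degree, $AP+B\Phi_m=1$ for some $A,B\in\Q[x]$ independent of $l$.
Therefore $v=A(S)c$, so $c$ determines $v$. Finally,
$nv_0\equiv l(t-1)\pmod n$ determines $l$, because $\gcd(t-1,n)=1$.
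\end{proof}

\begin{example}[A subgroup of order $3$]
For $n=7$, $t=2$, $m=3$ and $\bh=(2,-1)$, the nodes $l=0,\dots,6$ receive the
words $(0,0)$, $(0,1)$, $(1,-1)$, $(1,0)$, $(-1,0)$, $(-1,1)$, $(0,-1)$.
\end{example}

\begin{lemma}[Summing along lines]
\label{lem:line}
If $\|\bh\|_\infty\ge T>0$ for every nonzero $\bh\in L$, then
\[
\sum_{\bh\in L\setminus\{\mathbf 0\}}\rho(\bh)^{-1}
\le 2d\,\zeta(\alpha)\bigl(1+2\zeta(\alpha)\bigr)^{d-1}\,T^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Every vector in the sum has $|h_j|\ge T$ for some $j$. Fix $j$ and the other
$d-1$ coordinates. Distinct points of $L$ on this line are at least $T$ apart,
since their difference lies in $L$. So the $i$-th value of $h_j$ in
$[T,\infty)$ is at least $iT$, and likewise on the negative side. The weights
$|h_j|^{-\alpha}$ of these points thus total at most
$2\sum_{i\ge1}(iT)^{-\alpha}=2\zeta(\alpha)T^{-\alpha}$. Summing over each
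other coordinate gives a factor
$\sum_{k\in\Z}\max(1,|k|)^{-\alpha}=1+2\zeta(\alpha)$, and there are $d$
choices of $j$.
\end{proof}

\subsection{Main convergence theorem}

\begin{theorem}[Uniform rate]
\label{thm:main}
Let $m$ be prime, $2\le d\le m-1$ and $\alpha>1$. Every admissible pair $(n,t)$
satisfies
\begin{equation}
\label{eq:new}
e^2(Q_n,\bz(t))\le
(2d)^{\alpha+1}\zeta(\alpha)\bigl(1+2\zeta(\alpha)\bigr)^{d-1}\,
n^{-\alpha/(m-1)} .
\end{equation}
In particular, \eqref{eq:old} holds whenever $n\ge(4d)^{m-1}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count} and $\|\bh\|_1\le d\|\bh\|_\infty$, we may take
$T=n^{1/(m-1)}/(2d)$ in Lemma~\ref{lem:line}. With \eqref{eq:alias}, this is
\eqref{eq:new}. The right side of \eqref{eq:new} divided by that of
\eqref{eq:old} equals
\[
\frac{(\alpha-1)\zeta(\alpha)}{2^\alpha}\cdot\frac{4d}{n^{1/(m-1)}} .
\]
The first factor is below $1$, since
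$\zeta(\alpha)\le1+\int_1^\infty x^{-\alpha}\,dx=\alpha/(\alpha-1)$ and
$\alpha<2^\alpha$. The second is at most $1$ when $n\ge(4d)^{m-1}$.
\end{proof}

\subsection{Sharpness of the dimension restriction and of the rate}
\label{sec:sharp}

For completeness we include the examples of
\citet[Proposition~18]{lyu2026a} and \citet[Theorem~4.4(b)]{lyu2026b}, now
allowing composite moduli.

\begin{proposition}[Lower bounds]
\label{prop:sharp}
Let $m$ be prime.
\begin{enumerate}
\item[(a)] If $d\ge m$, every admissible pair has $e^2(Q_n,\bz(t))\ge2$.
\item[(b)] Let $2\le d\le m-1$, let $t\ge2$ with $t\not\equiv1\pmod m$, and put
$n=\Phi_m(t)$. Then $(n,t)$ is admissible and
$e^2(Q_n,\bz(t))>2n^{-\alpha/(m-1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $n$ divides $t^m-1=(t-1)\Phi_m(t)$ and is coprime to $t-1$, it
divides $\Phi_m(t)$. So the two vectors $\pm(1,\dots,1,0,\dots,0)$ with $m$
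nonzero entries lie in $L$, and each adds $1$ to \eqref{eq:alias}.

(b) Here $n\mid t^m-1$ and $\gcd(t-1,n)=\gcd(t-1,m)=1$. The vectors
$\pm(t,-1,0,\dots,0)\in L$ add $2t^{-\alpha}$ to \eqref{eq:alias}, and
$t^{m-1}<n$.
\end{proof}

Thus convergence holds precisely when $m\ge d+1$, and $n^{-\alpha/(m-1)}$ is
the best order of a bound valid for all admissible pairs. If $n$ is required to
be prime, part (b) shows optimality only on the assumption that $\Phi_m$ takes
infinitely many prime values, a case of Bunyakovsky's conjecture.

\section{Consequences for the averaged and logarithmic bounds}
\label{sec:consequences}

\paragraph{The average over the candidate pool.}
For prime $n\to\infty$, \citet[Theorem~23]{lyu2026a} bounds the mean of $e^2$
over the $m-1$ generators by $(1+o(1))K n^{-(\alpha-1)/(m-1)}$, with an
explicit constant $K=K(d,\alpha,m)>0$. By \eqref{eq:new}, the maximum over the
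generators is $o(n^{-(\alpha-1)/(m-1)})$. The bound therefore holds for each
generator separately, and with any $K>0$.

\paragraph{The bound with a logarithm.}
For prime $n$ with $n^{1/(m-1)}\ge2(d-1)$, \citet[Theorem~4.4(a)]{lyu2026b}
proves
\[
e^2(Q_n,\bz(t))\le
2^{(d+1)\alpha}\Bigl(1+\frac2{1-2^{1-\alpha}}\Bigr)^d
(1+\log_2n)^{d-1}\,n^{-\alpha/(m-1)} .
\]
This follows from \eqref{eq:new} by comparing factors. We have
$(2d)^\alpha\le2^{(d+1)\alpha}$ and $d\le2^{d-1}\le(1+\log_2n)^{d-1}$. The
remaining factor $2\zeta(\alpha)(1+2\zeta(\alpha))^{d-1}$ is at most
$(1+2\zeta(\alpha))^d$, and
$(1-2^{1-\alpha})\zeta(\alpha)=\sum_{k\ge1}(-1)^{k-1}k^{-\alpha}\le1$.

\section{Conclusion}
\label{sec:conclusion}

A subgroup rank-1 lattice with prime $m\ge d+1$ has no short aliasing
frequency, because such a frequency would supply too few words to label its $n$
nodes. The aliasing frequencies are therefore widely spaced on every coordinate
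line. These two observations prove Lyu's convergence theorem with its original
constant and range of $n$, and strengthen it to $e^2=O(n^{-\alpha/(m-1)})$. As
in the earlier uniform bounds, the constant grows exponentially with $d$.

\end{document}
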